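# NEAR-OPTIMAL GREEDY ORDERS FOR STOCHASTIC MATCHINGS WITH SMALL PROBABILITIES AND LARGE PATIENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted stochastic matching in the *probe-and-commit with patience constraints* model. Mukherjee and Subramanian showed that several natural greedy heuristics can lose an unbounded factor as the edge probabilities decrease. We show that the loss is due to the order in which they take the edges.

Let $p_{max}$ be the largest edge probability and $\Delta$ the maximum degree. Suppose that $p_{max}\ln^2\Delta$ is below a constant depending only on $\epsilon$, and that patience is unlimited. Then every weighted graph has a fixed order of its edges in which the greedy algorithm obtains a $1-\epsilon$ fraction of the expected weight of an optimal adaptive strategy. The result extends to vertices of limited patience if their patience exceeds a large constant and the weights at each of them lie within a fixed factor. The constants then also depend on this factor, and a probe forbidden by patience is replaced by a coin toss.

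Under the same assumptions, we identify the adaptive optimum, up to a factor $1-\epsilon$, with the value of a deterministic program. If in addition $p_{max}=O(1/n)$, where $n$ is the number of vertices, we obtain a randomized polynomial-time approximation scheme.

*Key words and phrases.* stochastic matching, greedy algorithms, adaptivity gap, approximation schemes, random graphs.

## 1. Introduction

A greedy matching algorithm scans a list of edges once and takes whatever it can. An optimal strategy for stochastic matching may instead choose each step using everything it has seen, and its decision tree can be exponentially large. This paper asks how much that freedom is worth when the edge probabilities are small.

An instance consists of a simple graph $G=(V,E)$ on $n$ vertices, weights $w_e>0$, probabilities $p_e>0$ and integer patience values $t_v\ge1$. Each edge $e$ is present independently with probability $p_e$. A strategy probes edges one at a time, each at most once and only while both ends are unmatched. A probed edge that is present joins the matching, and at most $t_v$ probes may involve $v$. We write $OPT$ for the largest expected weight obtained by an adaptive strategy.

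Chen et al. [7] introduced the problem, and Adamczyk [1] proved that greedy is a 2-approximation for unweighted instances. Mukherjee and Subramanian [18] bounded the ratio of greedy by expected weight by $2/p_{min}^2$, where $p_{min}=\min_e p_e$. They also showed that this rule and a family of vertex-wise rules have unbounded ratios. One of the latter loses a factor $\Omega(1/p_{max})$ even without weights.

We consider the greedy algorithm for an arbitrary *list* $\sigma$, that is, a sequence of distinct edges fixed before the first probe.

**Algorithm 1** Greedy Algorithm $Gr_\sigma$:

```
Declare every vertex free.
for each edge e = uv of σ, in order, do
  if u and v are both free then
    if both have patience left, probe e;
       if e is present, match it and declare u and v not free;
    otherwise toss a coin of bias p_e;
       on heads, declare u and v not free.
endfor
Output the matched edges.
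```

With unlimited patience no coin is tossed, and this is the ordinary greedy algorithm.

Let $d_v$ be the degree of $v$ and let $\Delta=\max\{3,\max_v d_v\}$. Call an instance **$(\eta,T,R)$-diffuse** if

- $p_{max}\ln^2\Delta\le\eta$, and
- every vertex with $t_v<d_v$ has $t_v\ge T$, and the weights of its edges are within a factor $R$ of each other.

The second condition is vacuous for unlimited patience. For unweighted instances it says only that $t_v\ge\min\{T,d_v\}$. Our main result is the following.

**Theorem 1.** *For every $\epsilon\in(0,1)$ and $R\ge1$ there are $\eta>0$ and $T$ such that every $(\eta,T,R)$-diffuse instance has a list $\sigma$ with $\mathbb E[Gr_\sigma]\ge(1-\epsilon)OPT$.*

The proof also determines $OPT$. For a linear order $\prec$ on $E$ and a vector $x\in\mathbb R^E$, put
$$a_{v,e}=1-\sum_{f\ni v,\ f\prec e}x_f .$$
Call $(\prec,x)$ a **plan** if
$$0\le x_e\le p_e\,a_{u,e}\,a_{v,e}\quad(e=uv\in E),\qquad \sum_{e\ni v}\frac{x_e}{p_e\,a_{v,e}}\le t_v\quad(v\in V).\tag{1}$$
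Here $x_e$ stands for the probability of matching $e$, and (1) treats different vertices as if they were free independently. The value of a plan is $w(x)=\sum_e w_ex_e$. Let $\Phi$ be the largest value of a plan.

**Theorem 2.** *The constants in Theorem 1 can be chosen so that every $(\eta,T,R)$-diffuse instance satisfies $(1-\epsilon)\Phi\le OPT\le\Phi/(1-\epsilon)$.*

These theorems are proved in Sections 3 and 4. In Section 5 we compute the list.

**Theorem 3.** *The constants can also be chosen so that, on $(\eta,T,R)$-diffuse instances, a randomized algorithm outputs a list of expected value at least $(1-\epsilon)OPT$. Its running time is $n^{O((1+np_{max})^3)}$ times a polynomial in the input length. The constant in the exponent depends only on $\epsilon$ and $R$.*

**Corollary 1.** *Fix $C>0$ and $\epsilon\in(0,1)$. For $p_{max}\le C/n$ and $n$ sufficiently large, one can compute in randomized polynomial time a list of expected value at least*

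*(i) $(1-\epsilon)OPT$, for arbitrary weights and unlimited patience;*

*(ii) $OPT-\epsilon n$, for arbitrary weights in $(0,1]$ and arbitrary patience values.*

### 1.1. Motivation.

Small probabilities describe markets in which most tests fail, such as a kidney exchange among patients who are hard to match. In a diffuse market, Theorem 1 allows the order of the tests to be announced in advance at almost no cost.

The scaling $p_{max}=O(1/n)$ is that of sparse random graphs, where particular greedy orders have long been analyzed [9]. As noted in [18], stochastic matching extends that subject to unequal probabilities. Corollary 1 finds a nearly optimal probing rule for any such array of probabilities.

### 1.2. Related Work.

Bansal et al. [2] gave the first constant factor for weighted instances. For general graphs with patience at least two, later work reached $0.382$ [6] and $0.395$ [19]. Derakhshan, Ghasemi and MacRury [8] obtain $0.58$ for bipartite graphs. Without patience constraints, the ratios $0.535$ for general graphs [16] and $0.659$ for bipartite graphs [11] hold even against the best matching in hindsight. These results need no assumption on the probabilities. Ours reach $1-\epsilon$ against $OPT$ on a restricted class.

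The closest result is due to Ma, MacRury and Nuti [15]. They give a $0.510$-selectable free-order contention resolution scheme for vanishing probabilities. They also prove that no adaptive order does asymptotically better on $K_{n,n}$ with probabilities $1/n$. A greedy order is therefore asymptotically optimal on that instance. We know of no earlier result of this kind for arbitrary graphs and weights.

Several of our tools are borrowed.

- Conditioning on a few variables to remove correlations is due to Montanari [17], Barak, Raghavendra and Steurer [4], and Raghavendra and Tan [20]. Yoshida and Zhou [22] use it with the Sherali–Adams hierarchy, as we do in Section 5.
- The rounding rule of Section 3.2 is that of Kulkarni et al. [13], who analyze it edge by edge for vertex loads below $1-1/e$. Blikstad et al. [5] pass that threshold with a rule that depends on the history. We keep the oblivious rule and bound its total error.
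- The alternating-path property of greedy matchings goes back to [14]. Separating weights by gaps follows Gupta and Peng [10].

Section 4 is related in spirit to subsampling theorems [3] and to results on distributed stochastic control [12]. The additional difficulty here is that the strategy chooses the order of events and may use each edge only once.

## 2. Preliminaries

### 2.1. Convention : patience values and constants.

If $t_v\ge d_v$ in the input, we put $t_v=\infty$. This changes neither $OPT$ nor $\Phi$. The other vertices are called *impatient*. We write $p=p_{max}$ and assume $p\le1/2$. By induction along $\prec$, every plan has $0<a_{v,e}\le1$, and the *load* $\sum_{e\ni v}x_e$ of each vertex is below 1.

The notation $O_\delta(\cdot)$ hides a constant depending only on $\delta$, while $O(\cdot)$ in a proof hides an absolute constant. We write $z_+=\max\{z,0\}$.

### 2.2. Restricting plans and strategies.

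Decreasing coordinates of a plan increases the numbers $a_{v,e}$, so the result is again a plan. A strategy can be restricted to $F\subseteq E$ by replacing its probes outside $F$ with coin tosses. Hence the optimum $OPT(F)$ of the subinstance on $F$ is at least the expected weight that any strategy collects from $F$.

### 2.3. Two facts about entropy.

We write $H$ for entropy and $MI$ for mutual information, using natural logarithms. Part (a) below is a standard selection-bias bound; compare [21].

**Observation 1.** *Let $Y,Y',Z$ take finitely many values.*

*(a) If random variables $X_z$ satisfy $\mathbb E e^{X_z}\le1$ for every $z$, then $\mathbb E X_Z\le H(Z)$.*

*(b) For $0<\delta\le1$,*
$$\sum_{\alpha,\beta}\big(\Pr(Y=\alpha,Y'=\beta)-(1+\delta)\Pr(Y=\alpha)\Pr(Y'=\beta)\big)_+\le\frac2\delta MI(Y;Y').$$

**Proof :** Let $P(z)=\Pr(Z=z)$. Jensen's inequality gives
$$\mathbb E[X_Z+\ln P(Z)]\le\ln\mathbb E\sum_zP(z)e^{X_z}\le0,$$
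which is (a). For (b), the function $\psi(z)=z\ln z-z+1$ is nonnegative and convex, and $\psi'(1+\delta)\ge\delta/2$. Thus $\psi(z)\ge\frac\delta2(z-1-\delta)_+$. Apply this to the ratio of the joint law to the product law, and average under the product law. ■

## 3. Greedy heuristic with a prescribed order

We use three lemmas, whose proofs are given afterwards. The first turns a strategy into a plan.

**Lemma 1.** *Let $0<\delta\le1/10$ and $p\le\delta^4$. Suppose that all $w_e\le1$ and all $t_v\ge T\ge\delta^{-3}$. Let $s$ be the largest expected number of edges matched by any strategy. Then*
$$\Phi\ge OPT-\big(O(\delta)+O_\delta(1/T+\sqrt p\,\ln\Delta)\big)s .$$

The second combines plans whose weights are far apart.

**Lemma 2.** *Let $0<\epsilon\le1/2$. Let $E_1,E_2,\dots$ partition $E$ so that each weight in $E_j$ is at least $\epsilon^{-2}$ times each weight in a later part. Suppose that each impatient vertex meets at most one part. Given plans $x^j$ on the parts, one can compute a plan that takes the parts in order and has value at least $(1-6\epsilon)\sum_jw(x^j)$.*

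The third turns a plan into a list.

**Lemma 3.** *Let $0<\epsilon,\gamma\le1/2$, let all $t_v\ge T$, and let $(\prec,x)$ be a plan. Suppose that numbers $W_e\ge w_e$ are nonincreasing along $\prec$ and take a common value $W_v$ on the edges at each impatient vertex $v$. Put $X=\sum_eW_ex_e$. One can sample in polynomial time a list of expected value at least*
$$(1-\epsilon)w(x)-\Big(2\gamma+O_\epsilon\Big(\frac{p+1/T}{\gamma}\Big)\Big)X .$$

**Proof of Theorems 1 and 2 :** It suffices to obtain factors $1-O(\epsilon)$ for $\epsilon\le1/10$. Put
$$\Lambda=\max\{R,\epsilon^{-2}\},\qquad k=\lceil1/\epsilon\rceil,\qquad R'=\Lambda^k,\qquad\delta=\gamma=\epsilon/R'.$$
Give $e$ the class $\lfloor\log_\Lambda w_e\rfloor$. Choose a residue modulo $k$ and delete the edges whose class has that residue. The remaining edges form *bands* $E_1,E_2,\dots$ of $k-1$ consecutive classes, listed from the heaviest down. Weights within a band differ by a factor of at most $R'$. Weights in different bands differ by a factor greater than $\Lambda$, so each impatient vertex meets at most one band.

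By averaging and Section 2.2, some residue gives $\sum_jOPT(E_j)\ge(1-\epsilon)OPT$. Likewise, some residue gives $\sum_j\Phi(E_j)\ge(1-\epsilon)\Phi$.

Scale the weights of a band into $[1/R',1]$. Then $s\le R'\,OPT(E_j)$ for that band. For small $\eta$ and large $T$, Lemma 1 therefore gives
$$\Phi(E_j)\ge(1-O(\epsilon))\,OPT(E_j).$$

Given plans $x^j$ on the bands, combine them into a plan $x$ by Lemma 2. Apply Lemma 3 with $W_e$ equal to the largest weight in the band of $e$, so that $X\le R'w(x)$. For small $\eta$ and large $T$, both $x$ and the resulting random list have value at least $(1-O(\epsilon))\sum_jw(x^j)$.

Now take the $x^j$ to be optimal. The first choice of residue shows that $\Phi$ and the value of some list are both at least $(1-O(\epsilon))OPT$. The second gives a list, and hence a strategy, of value at least $(1-O(\epsilon))\Phi$. ■

Lemmas 2 and 3 are proved next. Lemma 1 is proved in Section 4.

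### 3.1. Proof of Lemma 2.

Concatenate the plans. For each $v$, find the first $j$, if any, such that $x^1,\dots,x^{j-1}$ put total load more than $\epsilon$ on $v$. Set $x_e=0$ on the edges at $v$ in $E_j$ and in all later parts.

If $W$ is the largest weight in $E_j$, this costs at most $W(1+\epsilon^2+\epsilon^4+\cdots)\le2W$. The earlier plans have value at least $W/\epsilon$ at $v$. Summing over $v$, we lose at most a $4\epsilon$ fraction of the total value.

Multiply what remains by $(1-\epsilon)^2$. For a remaining edge $e\ni v$, the new number $a'_{v,e}$ and the number $a_{v,e}$ in its original plan satisfy
$$a'_{v,e}\ge1-\epsilon-(1-\epsilon)(1-a_{v,e})=(1-\epsilon)a_{v,e}.$$
Since each impatient vertex meets at most one part, both conditions in (1) follow. ■

### 3.2. Proof of Lemma 3.

Let $\ell_v$ be the load of $v$ in the given plan. At each impatient $v$, delete the edges with $p_e<\gamma\ell_v/t_v$. By (1) they carry load at most $\gamma\ell_v$, so the total loss is at most $2\gamma X$. Multiply the remaining vector by $1-\epsilon$ and call it $x$ again. Now $a_{v,e}\ge\epsilon$.

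For $e=uv$ put
$$y_e=\frac{x_e}{p_ea_{u,e}a_{v,e}}\le1,\qquad q_e=p_ey_e\le p,\qquad D=\epsilon^{-2}.$$
Then $q_e\le Dx_e$, and so $\sum_{e\ni v}q_e\le D\ell_v\le D$. For impatient $v$ we also have
$$k_v:=\sum_{e=uv}y_ea_{u,e}\le(1-\epsilon)t_v,\qquad\frac{\ell_vy_e}{t_v}\le\frac{q_e}\gamma\quad(e\ni v).\tag2$$

Keep each edge independently with probability $y_e$, and list the kept edges in the order $\prec$. Represent the result of the probe or coin toss at $e$ by a single bit of bias $p_e$. Call $e$ *live* if it is kept and this bit is 1. Edges are live independently with probabilities $q_e$.

Say that $e$ is *taken* if it is live and both ends are free at its turn. Let $\hat x_e$ be the probability of this event. A taken edge is matched unless one of its ends has run out of patience.

**Changing one vertex.** Start two scans at the same position, with the same live edges and with free sets differing in one vertex. Place a *token* on that vertex. The scans act differently only when a live edge joins the token to a free vertex. Exactly one scan takes that edge, and the token moves to its other end. The free sets continue to differ only at the token.

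Whenever the token reaches a vertex, with conditional probability at least $e^{-2D}$ no later edge there is live. The number of moves therefore has first and second moments $O_\epsilon(1)$.

**Changing two vertices.** Give the edges signed weights $\omega_f=\pm W_f$. Let $F_e(U)$ be the expected signed weight taken after $e=uv$ if the free set just after $e$ is $U$. We claim that, for $u,v\notin U$,
$$|F_e(U+u+v)-F_e(U+u)-F_e(U+v)+F_e(U)|=O_\epsilon(p)W_e.\tag3$$

Couple the four scans, and follow the tokens of the pairs $(U,U+u)$ and $(U,U+v)$. A *collision* occurs when a scanned edge is live and joins the two tokens. Before the first collision the tokens are distinct, and the scan from $U+u+v$ differs from the scan from $U$ exactly at the two tokens. Each earlier live edge avoids one token, so it contributes zero to the alternating sum.

The tokens occupy $O_\epsilon(1)$ pairs of positions in expectation, and each pair spans at most one edge. Hence a collision has probability $O_\epsilon(p)$. From the collision onwards, apply the one-token bound to the scans from $U$ and $U+u$, and to those from $U+v$ and $U+u+v$. The conditional expectation of the alternating sum is $O_\epsilon(W_e)$ in absolute value. This proves (3).

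**The taken edges.** Let $P_e$ be the law of a random set containing each vertex $z$ independently with probability $a_{z,e}$. Define $P_e^+$ similarly, after subtracting $x_e$ at $u$ and $v$.

Scanning $e$ from a free set of law $P_e$ takes it with probability $x_e$. The resulting law differs from $P_e^+$ only in the covariance of the coordinates $u$ and $v$. This covariance is $x_e(a_{u,e}+a_{v,e}-1-x_e)$, whose absolute value is at most $x_e$. By (3), replacing the resulting law by $P_e^+$ changes $\mathbb EF_e$ by $O_\epsilon(p)W_ex_e$.

Make these replacements successively along $\prec$. Telescoping gives $|\sum_e\omega_e(\hat x_e-x_e)|=O_\epsilon(p)X$. The signs were arbitrary, so
$$\sum_eW_e|\hat x_e-x_e|=O_\epsilon(p)X.\tag4$$

**Patience.** For impatient $v$, let $K_v$ count the kept edges $e=uv$ at whose turn $u$ is free. Every probe at $v$ is counted. Whether $e$ is live is independent of the past, so the expected weight taken but not matched is at most $D\sum_vW_v\ell_v\Pr(K_v\ge t_v)$. By (2) and Chebyshev's inequality,
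$$\Pr(K_v\ge t_v)\le\frac{2|\mathbb EK_v-k_v|}{\epsilon t_v}+\frac{4\operatorname{Var}K_v}{\epsilon^2t_v^2}.\tag5$$

For the first term we have
$$|\mathbb EK_v-k_v|\le\sum_{e=uv}y_e\sum_{f\ni u,\ f\prec e}|\hat x_f-x_f|.$$
In this sum $W_v\le W_f$. Hence (2) and (4) give
$$\sum_v\frac{W_v\ell_v}{t_v}|\mathbb EK_v-k_v|\le\frac{2D}\gamma\sum_fW_f|\hat x_f-x_f|=O_\epsilon(p/\gamma)X.$$

For the second term let $K'_v=\sum_{e=uv}y_e\mathbf 1[u\text{ is free at }e]$. The difference $K_v-K'_v$ is a sum of martingale differences, with variance at most $\sum_{e\ni v}y_e\le t_v/\epsilon$. Its contribution to the loss is $O_\epsilon(X/T)$.

Let $\partial_fK'_v$ be the change in $K'_v$ when $f$ is switched from not live to live. The switch affects the free set only after $f$, and only on the set $\Pi_f$ of vertices visited by two tokens. We have $\mathbb E|\Pi_f|^2=O_\epsilon(1)$ and
$$(\partial_fK'_v)^2\le|\Pi_f|\sum_{u\in\Pi_f,\ uv\succ f}y_{uv}.$$
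The Efron–Stein inequality gives $\operatorname{Var}K'_v\le\sum_fq_f\mathbb E(\partial_fK'_v)^2$. Using (2) again,
$$\sum_v\frac{W_v\ell_v}{t_v^2}\operatorname{Var}K'_v\le\frac D{\gamma T}\sum_fq_fW_f\,\mathbb E|\Pi_f|^2=O_\epsilon\Big(\frac X{\gamma T}\Big).$$
These estimates, with (4) and (5), prove the lemma. ■

## 4. From adaptive strategies to plans

Throughout this section the hypotheses of Lemma 1 hold. Put $b_i=(1-\delta)^i$ and $B=2/\delta$, and let $L$ be the least integer with $b_L\le\delta$.

We first introduce a randomized form of a plan. A *calendar* is a nondecreasing step function $\alpha:\mathbb R\to\{0,\dots,L\}$, whose values are called *levels*. Level $i$ represents a probability of about $b_i$ of being free.

A **timetable** gives each vertex $v$ a finitely supported measure $\mu_v$ on calendars, of total mass at most 1. It gives each edge $e=vu$ numbers $g_e(\alpha,\beta,i,j)\ge0$ for $0\le i,j<L$. The pair $(\alpha,i)$ always refers to $v$, and $(\beta,j)$ to $u$. We require:

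- **(T1)** $g_e(\alpha,\beta,i,j)=0$ unless $\alpha(\tau)=i$ and $\beta(\tau)=j$ for some time $\tau$.
- **(T2)** $\sum_{e\ni v}\sum_{\beta,j}p_eb_j\,g_e(\alpha,\beta,i,j)\le\delta\mu_v(\alpha)$ for all $v,\alpha,i$.
- **(T3)** $\sum_{e\ni v}\sum_{\beta,i,j}b_j\,g_e(\alpha,\beta,i,j)\le t_v\mu_v(\alpha)$ for all impatient $v$ and all $\alpha$.
- **(T4)** $\sum_{i,j}g_e(\alpha,\beta,i,j)\le\mu_v(\alpha)\mu_u(\beta)$ for all $e,\alpha,\beta$.

Its value is $\operatorname{val}(g)=\sum w_ep_eb_ib_j\,g_e(\alpha,\beta,i,j)$, summed over all indices. The next two lemmas are proved in Sections 4.2 and 4.3.

**Lemma 4.** *From a timetable one can efficiently sample a plan of expected value at least $(1-8\delta)\operatorname{val}(g)$.*

**Lemma 5.** *Let $Y_v$ be random calendars with finite ranges, with a joint law given for the ends of each edge. Let $\mu_v(\alpha)=c_v(\alpha)\Pr(Y_v=\alpha)$ have mass at most 1, where $0\le c_v\le B$. Suppose that $g\ge0$ satisfies (T1)–(T3) and*
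$$\sum_{i,j}g_e(\alpha,\beta,i,j)\le c_v(\alpha)c_u(\beta)\Pr(Y_v=\alpha,Y_u=\beta).\tag6$$
*Then one can compute a timetable of value at least*
$$(1-\delta)\operatorname{val}(g)-\frac{2B^2p}{\delta}\sum_{uv\in E}MI(Y_u;Y_v).$$

### 4.1. Proof of Lemma 1.

A run of a strategy does not tell us what would have been done with a matched vertex had it stayed free. We therefore keep only the surviving vertices, reweight them, and read calendars from their histories. We then condition on enough information to make neighbouring calendars nearly independent, but on too little to reveal who survives.

Fix an optimal deterministic strategy. Let $m_v$ be the probability that it matches $v$. Then
$$m_v=\mathbb E\sum_{e\ni v\text{ probed}}p_e,\qquad\sum_vm_v\le2s .$$

**Step 1 : reweighting the survivors.** Call $v$ *heavy* if $\sum_{e\ni v}p_e\ge\delta$, and *light* otherwise.

For heavy $v$, let $\pi_v$ be the product of $1-p_e$ over the failed probes at $v$ so far. Say that $v$ is at level $i$ if $b_{i+1}<\pi_v\le b_i$. Give $v$ the *multiplier* $1/\pi_v$ while it is unmatched, and $0$ once it is matched. When $v$ reaches level $L$, freeze both $\pi_v$ and its multiplier, whatever happens later. A light vertex always has $\pi_v=1$, level 0 and multiplier 1.

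Each multiplier is a martingale with values in $[0,B]$, starting at 1. Two multipliers change simultaneously only when the edge $e$ between their vertices is probed. The conditional covariance of those changes is the product of the multipliers times $p_e/(1-p_e)$. Writing $M_v$ for the final multiplier, we obtain, given any history,
$$0\le\operatorname{Cov}(M_u,M_{u'})\le2B^2p\qquad(u\ne u').\tag7$$

The probes made at $v$ during one level $i<L$ satisfy
$$\sum p_e\le-\ln(1-\delta)+p\le(1+\delta)\delta.\tag8$$

Call $v$ a *survivor* if $M_v>0$. Let $r_v$ be its final level if it is a survivor, and $0$ otherwise. Since $\mathbb EM_v=1$, we have $\mathbb E(M_v-1)_+=\Pr(M_v=0)\le m_v$. A survivor has $M_v\ge1/b_{r_v}\ge1+\delta r_v$. Consequently
$$\mathbb Er_v\le m_v/\delta,\qquad\Pr(r_v=L)\le2\delta m_v.\tag9$$

A probe is *early* if both ends are below level $L$ when it is made. By (9), the other probes contribute at most $4\delta s$ to $OPT$.

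For an early probe of $e\ni v$, let $N_{v,e}$ be $M_v$ times the value of $\pi_v$ just before the probe. Given the history before the probe, $N_{v,e}\in[0,B]$ has mean 1. By (7), $N_{u,e}N_{v,e}$ has conditional mean at least 1. Thus
$$\mathbb E\sum_{e=uv\text{ early}}w_ep_eN_{u,e}N_{v,e}\ge OPT-4\delta s.\tag{10}$$
We call the sum in (10) the *reweighted value*. Each edge contributes at most $B^2p$ to it. By (8), the edges at any one vertex contribute $O_\delta(1)$.

**Step 2 : restoring the constraints.** Fix $v$. For $e\ni v$, let $\zeta_e\in[0,\zeta]$ be determined by the history before $e$ is probed, with $\zeta_e=0$ unless $e$ is probed early. Suppose that $\sum_e\zeta_e\le C$ always holds, and put $\Xi=\sum_{e=uv}\zeta_e(N_{u,e}-1)$.

Expand $\Xi^2$. For each cross term, condition on the history before the later of the two probes and use (7). This gives
$$\mathbb E\Xi^2\le(B\zeta+2B^2pC)\,\mathbb E\sum_e\zeta_e.$$
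Since $(z-a)_+\le z^2/(4a)$ for $a>0$, it follows that
$$\mathbb E\Big(\sum_{e=uv}\zeta_eN_{u,e}-(1+\delta)C\Big)_+=O_\delta(\zeta/C+p)\,\mathbb E\sum_e\zeta_e.\tag{11}$$

After the run, we choose factors $\theta_e\in[0,1]$ for the early probes so that, for every $v$ and $i$,
$$\sum_{\substack{e=uv\text{ early}\\v\text{ at level }i}}\theta_ep_eN_{u,e}\le(1+\delta)^2\delta,\qquad\sum_{e=uv\text{ early}}\theta_eN_{u,e}\le(1+\delta)t_v.\tag{12}$$
We do this separately for each constraint, removing exactly its excess, and give each edge the smallest of its factors. A constraint then costs at most $B\sum_e(1-\theta_e)p_eN_{u,e}$ in reweighted value, computed with its own factors.

For the first kind of constraint, this sum is the excess itself. Apply (11) with $\zeta_e=p_e$ on the probes concerned and $C=(1+\delta)\delta$. The total expected cost is $O_\delta(p)s$.

For the second kind, reduce the edges in increasing order of $p_e$. Then
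$$\sum_e(1-\theta_e)p_eN_{u,e}=\int_0^\infty\Big(\sum_{e:\,p_e>z}N_{u,e}-(1+\delta)t_v\Big)_+dz,$$
where the sums run over the early probes at $v$. Apply (11) with $\zeta_e=\mathbf 1[p_e>z]$ on these probes and $C=t_v$, and integrate. The expectation is $O_\delta(1/T+p)m_v$.

Inserting the factors $\theta_e$ into (10) therefore costs $O_\delta(1/T+p)s$.

**Step 3 : describing the calendars.** Exact times carry too much information, so we describe them relative to a sparse set of reference events.

A *mark* is a pair $(v,i)$ with $v$ heavy and $1\le i\le L$. It is *realized* if $i\le r_v$. Order the realized marks by the time at which $v$ enters level $i$, breaking ties in a fixed way. Two marks are *adjacent* if their vertices are adjacent.

Put $\rho=\sqrt p$. Independently of the run, place each mark in a set $A$ independently with probability $\rho$. The *anchor* of a realized mark is the latest realized mark of $A$ that is adjacent to it and precedes it. If there is none, the anchor is a symbol $\bot$ that precedes everything. The *record* $Y_v$ of a survivor is the sequence of anchors of $(v,1),\dots,(v,r_v)$. Every other vertex has record $\dagger$.

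Let $Z_0$ specify the realized marks of $A$, together with the relative order of any two whose vertices are at distance at most 3. Extend these relations to a linear order in a way determined by $Z_0$, with $\bot$ first. Give a realized mark $(v,i)$ the *new time* (anchor, $v$, $i$). Order such triples lexicographically and embed them in $\mathbb R$.

The anchors of successive marks of one vertex are nondecreasing and lie within distance 2 of each other. So these marks keep their order. Given $Z_0$, each record other than $\dagger$ now determines a calendar, which counts the marks of the vertex up to a given new time.

Consider adjacent realized marks $\xi<\xi'$. If $\xi$ is no later than the anchor of $\xi'$, then the anchor of $\xi$ strictly precedes that of $\xi'$. The first anchor is either $\bot$ or within distance 3 of the second, so the new times preserve $\xi<\xi'$. Otherwise call the edge between the two vertices *spoilt*. For an unspoilt edge between survivors, all marks of its two ends keep their relative order. In particular, the levels at which it was probed still occur at a common time.

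Fix the run and $\xi'$, and read the earlier adjacent realized marks backwards. In expectation at most $1/\rho$ of them are read before the first member of $A$. By (9), the expected number of spoilt edges is $O_\delta(s/\rho)$. Set $\theta_e=0$ on these edges. This costs $O_\delta(\sqrt p)s$.

We next bound the entropies, always with $A$ fixed. The edges of $G$ can be partitioned into at most $2\Delta$ matchings, and any one matching can be probed in full. Hence $\sum_ep_e\le2\Delta s$, and there are at most $4\Delta s/\delta$ heavy vertices. Also, an event of probability $q$ has entropy at most $q(1+\ln\Delta)+1/\Delta$.

The record of a light vertex is always empty. By (9), that of a heavy vertex differs from the empty sequence with probability at most $2m_v/\delta$. It has $\Delta^{O_\delta(1)}$ possible values. Therefore, for every $A$,
$$\sum_vH(Y_v)=O_\delta(s\ln\Delta).\tag{13}$$

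By the same estimate, the set of realized marks of $A$ has entropy $O_\delta(\rho s\ln\Delta)$ on average over $A$. Its expected size is $O_\delta(\rho s)$. Given this set, $Z_0$ is an acyclic orientation of a known graph on it, whose degrees are below $L\Delta^4$.

An acyclic orientation is determined by its in-degrees, because two orientations with equal in-degrees differ on a union of directed cycles. Each mark thus adds at most $\ln(L\Delta^4)$ to the entropy, and
$$\mathbb E_AH(Z_0)=O_\delta(\rho s\ln\Delta).\tag{14}$$

**Step 4 : removing correlations.** Fix $A$. Let $S$ contain each vertex independently with probability $z$, and put $\phi(z)=\mathbb E_S\sum_vH(Y_v\mid Z_0,Y_S)$. Differentiating this polynomial gives
$$-\phi'(z)=\sum_{u,v}\mathbb E_S\,MI(Y_v;Y_u\mid Z_0,Y_{S\setminus\{u\}})\ge\sum_{uv\in E}\mathbb E_S\,MI(Y_v;Y_u\mid Z_0,Y_S).$$
Choose $z$ uniformly in $[0,\rho]$, and then choose $S$. Put $Z=(Z_0,Y_S)$. Integrating, and using (13) and (14), we obtain
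$$\mathbb E_{A,S}\sum_{uv\in E}MI(Y_u;Y_v\mid Z)=O_\delta\Big(\frac{s\ln\Delta}\rho\Big),\qquad\mathbb E_{A,S}H(Z)=O_\delta(\rho s\ln\Delta).\tag{15}$$

**Step 5 : few vertices are biased.** Fix $A$ and $S$. Call $v$ *biased* if $\mathbb E[M_v\mid Z]>1+\delta$.

For a fixed set $U$ of vertices, the sum of their multipliers is a martingale with increments at most $2B$ in absolute value. A probe of $e$ that affects $k\le2$ of these multipliers has conditional variance at most $4kB^2p_e$. By (8), the conditional variances sum to at most $8\delta LB^2|U|$.

Take $\lambda=1/(16LB^2)$. Applying $e^z\le1+z+z^2$ for $|z|\le1$ at each probe gives
$$\mathbb E\exp\Big(\lambda\sum_{v\in U}(M_v-1-\delta/2)\Big)\le1.$$
The set of biased vertices is a function of $Z$. By Observation 1(a), its expected size is at most $2H(Z)/(\lambda\delta)$. Set $\theta_e=0$ on all edges at biased vertices. By (15), this costs $O_\delta(\rho s\ln\Delta)$ on average.

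**Step 6 : the timetable.** Fix $A$, $S$ and $Z$, and identify records with their calendars. For unbiased $v$ and a record $\alpha$ of length $r$, put $c_v(\alpha)=1/((1+\delta)b_r)$. In all other cases put $c_v(\alpha)=0$, so that the record $\dagger$ plays no part. Let
$$\mu_v(\alpha)=c_v(\alpha)\Pr(Y_v=\alpha\mid Z).$$
Since $c_v(Y_v)\le M_v/(1+\delta)$, each $\mu_v$ has mass at most 1.

With $\kappa=(1-\delta)/(1+\delta)$, define
$$g_e(\alpha,\beta,i,j)=\kappa\,c_v(\alpha)c_u(\beta)\,\mathbb E\big[\theta_e\mathbf 1[Y_v=\alpha,\ Y_u=\beta,\ e\text{ is probed at levels }(i,j)]\ \big|\ Z\big].$$
Condition (6) is immediate, and (T1) follows from Step 3. If $u$ is unbiased and is at level $j$ when $e$ is probed early, the definition of the levels gives
$$\kappa N_{u,e}\le b_jc_u(Y_u)\le\frac{N_{u,e}}{(1-\delta)(1+\delta)}.$$
The upper bound and (12) imply (T2) and (T3). The lower bound gives
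$$\operatorname{val}(g)\ge\kappa^3\,\mathbb E\Big[\sum_{e=uv\text{ early}}\theta_ew_ep_eN_{u,e}N_{v,e}\ \Big|\ Z\Big].$$

Apply Lemma 5 to the conditional law of the records, and then apply Lemma 4. By (15), the mutual information term costs $O_\delta(ps\ln\Delta/\rho)=O_\delta(s\sqrt p\ln\Delta)$ on average. Now average over $A,S,Z$, using (10), the costs of Steps 2, 3 and 5, and $OPT\le s$. Some resulting plan has the value claimed in Lemma 1. ■

### 4.2. Proof of Lemma 4.

Each vertex independently draws a calendar from $\mu_v$, and draws none with the remaining probability. Suppose that the ends of $e=vu$ draw $\alpha$ and $\beta$. Independently of the other edges, select $e$ at levels $(i,j)$ with probability
$$(1-2\delta)\,\frac{g_e(\alpha,\beta,i,j)}{\mu_v(\alpha)\mu_u(\beta)}.$$
By (T4), these choices can be made mutually exclusive over $(i,j)$.

We impose two kinds of constraint on the selected edges at $v$. They must satisfy $\sum p_eb_j\le\delta$ at each level $i$, and $\sum b_j\le t_v$ over all levels. Discard every edge that occurs in a violated constraint.

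Normalize one constraint to have capacity 1, so that each term is at most $\delta^3$. Condition on the selection of $e$ and on the calendars of its ends. The other terms involve distinct neighbours and are independent. By (T2) or (T3), their sum has mean at most $1-2\delta$, and hence variance at most $\delta^3$. By Chebyshev's inequality the constraint is violated with probability at most $\delta$. So $e$ is discarded with probability at most $4\delta$.

Order the remaining edges by times supplied by (T1), and put $x_e=(1-\delta)^2p_eb_ib_j$ on them. All other edges get $x_e=0$. The levels of $v$ are nondecreasing along this order, and level $k$ carries load at most $\delta b_k$. For an edge at level $i$ of $v$ we get
$$a_{v,e}\ge1-\delta\sum_{k\le i}b_k=(1-\delta)b_i.$$
This implies (1). The expected value is at least $(1-2\delta)(1-4\delta)(1-\delta)^2\operatorname{val}(g)$. ■

### 4.3. Proof of Lemma 5.

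For given $e,\alpha,\beta$, write $P$ for the joint probability in (6) and $P'$ for the product of its marginals. If $P>P'$, multiply all $g_e(\alpha,\beta,i,j)$ by $P'/P$. This preserves (T1)–(T3) and gives (T4).

The fraction removed is at most $\delta+(P-(1+\delta)P')_+/P$. By (6), the value lost is at most $\delta$ times the value of these entries, plus $B^2p\,(P-(1+\delta)P')_+$. Sum over $e,\alpha,\beta$ and apply Observation 1(b). ■

## 5. An approximation scheme

**Proof of Theorem 3 :** We use the constants of Section 3 and try every residue. Lemmas 2, 3 and 4 are constructive. It therefore suffices to compute, for each band, a timetable of value at least $(1-O(\epsilon))\Phi$, and to keep the residue with the largest total value. From now on $\Phi$ refers to one band, with weights scaled into $[1/R',1]$. Recall that $\delta R'=\epsilon$.

**A short menu of calendars.** Multiply an optimal plan by $1-\delta$ and call it $x$. Then $a_{v,e}>b_L$. Assign $e$ the level $i$ at $v$ for which $b_{i+1}<a_{v,e}\le b_i$. Along $\prec$, this defines one calendar for each vertex. Give that calendar mass 1, and put $g_e=(1-\delta)x_e/(p_eb_ib_j)$ at the levels of $e$.

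Level $i$ of a vertex carries load at most $(\delta+p)b_i$, which gives (T2). Conditions (T3) and (T4) follow from (1). We have obtained a timetable of value $(1-\delta)^2\Phi$.

Only vertices of load at least $\delta$ change level. Hence the calendars have at most $\min\{nL,\ 2LR'\Phi/\delta\}$ jumps altogether. Cut the sequence of jumps into blocks of $m=\lceil\delta^2/(pL)\rceil$ consecutive ones. There are at most $K=\lceil nL/m\rceil=O_\delta(1+np)$ blocks.

If the $i$th jump of $v$ lies in block $h$, move it to the time $(h,v,i)$ in lexicographic order. Condition (T1) can now fail only for an edge whose ends have jumps in a common block. Deleting these edges costs at most
$$p(m-1)\cdot2LR'\Phi/\delta\le2\epsilon\Phi.$$
So some timetable of value at least $(1-O(\epsilon))\Phi$ gives each vertex a single calendar from a known menu of size at most $Q=(K+1)^L$.

**A first linear program.** Maximize $\operatorname{val}(g)$ subject to (T2)–(T4), with one formal calendar of mass 1 per vertex. The variables are $g_e(i,j)$, and (T1) is ignored. Let $\Psi\ge(1-\delta)^2\Phi$ be the optimum.

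For an optimal solution put $\bar x_e=p_e\sum_{i,j}b_ib_jg_e(i,j)$. Its loads are at most 1 by (T2), so $\bar x/4$ is a plan in any order. Hence $\Psi\le4\Phi$.

*Case 1 : $p\Psi\le\delta^3/R'^2$.* Let $U$ be the set of vertices with $\bar x$-load above $\delta$. Then $|U|\le2R'\Psi/\delta$. Deleting the edges inside $U$ costs at most $p|U|^2/2\le2\delta\Psi$.

For each $v\notin U$ in turn, replace the entries $g_e(i,j)$ on its edges by $\sum_ib_ig_e(i,j)$, placed at $i=0$. The value and the constraints (T2) and (T3) at other vertices are unchanged. Condition (T2) at $v$ holds because its load is at most $\delta$. The left sides of the remaining constraints do not increase.

Give the vertices outside $U$ the constant calendar 0, and give those in $U$ a calendar taking every level. Now (T1) holds, and we have the required timetable.

*Case 2 : $p\Psi>\delta^3/R'^2$.* Here $\Phi\ge\delta^3/(4pR'^2)$. Let $r\ge1$ be an integer, to be chosen below. We solve a second linear program.

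Its first variables describe a distribution of menu choices $Y_v$ on each set of at most $r+1$ vertices. These distributions must have consistent marginals.

For each set $S$ with $|S|<r$ and each assignment $\chi$ of calendars to $S$, it also has variables $g^{S,\chi}\ge0$. They must satisfy (T1)–(T3) with $\mu_v(\alpha)=\Pr(Y_S=\chi,Y_v=\alpha)$, together with
$$\sum_{i,j}g_e^{S,\chi}(\alpha,\beta,i,j)\le\Pr(Y_S=\chi,\ Y_v=\alpha,\ Y_u=\beta).$$
The objective is to maximize $\min_S\sum_\chi\operatorname{val}(g^{S,\chi})$. The timetable on the short menu shows that the optimum is at least $(1-O(\epsilon))\Phi$.

Choose vertices $u_1,\dots,u_r$ independently and uniformly. For every $v$, the chain rule on at most $r+1$ variables gives
$$\sum_{h=1}^rMI(Y_v;Y_{u_h}\mid Y_{u_1},\dots,Y_{u_{h-1}})\le\ln Q.$$
By averaging, some $S$ with $|S|<r$ satisfies $\sum_{u,v}MI(Y_u;Y_v\mid Y_S)\le n^2(\ln Q)/r$.

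For each $\chi$ of positive probability, apply Lemma 5 to $g^{S,\chi}/\Pr(Y_S=\chi)$, with $c_v=1$ and the laws conditioned on $Y_S=\chi$. The average of the mutual information term is $O_\delta(pn^2(\ln Q)/r)$. By the lower bound on $\Phi$, this is at most $\epsilon\Phi$ for a choice of
$$r=O_{\epsilon,R}\big(1+(np)^2\ln Q\big)=O_{\epsilon,R}\big((1+np)^3\big).$$
Try all $S$ and $\chi$, and keep the best timetable. The program and the enumeration have size $(nQL)^{O(r)}$, which gives the stated running time. ■

**Proof of Corollary 1 :** For large $n$ we have $p_{max}\ln^2\Delta\le\eta$, so (i) follows from Theorem 3.

For (ii), take $R=2/\epsilon$ and the corresponding $T$. Deleting the edges of weight below $\epsilon/2$ lowers $OPT$ by at most $\epsilon n/4$. Deleting the edges at vertices with $t_v<T$ lowers it by at most $nTp_{max}\le CT$. The remaining instance is diffuse, and Theorem 3 loses at most a further $\epsilon n/2$. For large $n$ the total loss is at most $\epsilon n$. ■

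## 6. Remarks

On diffuse instances, a well-chosen greedy order is almost as good as any adaptive strategy. We end with the limits of this result and some questions.

- Some hypothesis is necessary. Take a path of five edges with weights $10,2,3,2,10$, probabilities $\frac12,1,1,1,\frac12$ and unlimited patience. Probing the end edges first and then choosing the best remaining matching gives $13.25$. A list that always probes both end edges gets at most 3 in expectation from the middle edges, and so at most 13 in all. Any other list gets at most $11.5$.
- We do not know whether the factor $\ln^2\Delta$ can be removed. It enters only through the entropy bounds (13) and (14).
- The bound $R$ serves only to keep each impatient vertex inside one band. The coin tosses in Algorithm 1 keep a loss of patience at one vertex from affecting the rest of the scan. We have not shown that either is necessary.
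- The constants are large. The proof takes $1/\eta$ and $T$ exponential in a polynomial in $1/\epsilon$ and $\ln R$, so the approximation scheme is of theoretical interest only.
- Theorem 1 applies for far larger probabilities than those for which Theorem 3 gives polynomial time. Can a near-optimal list be found in polynomial time on all diffuse instances?
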